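\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calM}{\mathcal{M}}

\title{Bounding Privacy Leakage under R\'enyi DP via Power Means:\\ One Step of H\"older}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
R\'enyi differential privacy (RDP) limits what a trained model can reveal about a training record. Guo, Sablayrolles and Sanjabi made this precise by showing that, for every $\alpha\ge1$, an $(\alpha,\epsilon)$-RDP learner leaks at most $\epsilon$ nats of order-$\alpha$ Arimoto information. We prove their theorem directly from the definitions, using Bayes' rule and one application of H\"older's inequality. A single chain of inequalities covers all $\alpha\in[1,\infty]$, including Shannon mutual information. It needs no rescaled prior, no variational formula and no convexity property of divergences. The same tools recover their bound on reconstruction advantage without quoting any form of Fano's inequality.
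\end{abstract}

\section{Introduction}
\label{sec:intro}

Models trained on personal data can expose the records they were trained on \citep{balle2022}. Differential privacy (DP; \citealp{dwork2006}) controls this risk by comparing the outputs of a learner on two datasets. A reconstruction adversary, however, weighs many candidate records at once, so the pairwise guarantee has to be translated before it says anything about such an attack.

The main theorem of \citet{guo2023} provides a translation: if the learner is $(\alpha,\epsilon)$-RDP, then the Arimoto information between the secret $X$ and the model $Y$ satisfies $I_\alpha(X;Y)\le\epsilon$. Their proof consists of one argument for $\alpha=1$ and another for $\alpha>1$, each ending with a convexity theorem for divergences. The shorter proofs that can be assembled from the literature still rewrite $I_\alpha$ in terms of a rescaled prior, and still need a separate identity at $\alpha=1$.

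In this paper we leave $I_\alpha$ in its defining form, a difference of two entropies. Each entropy is the negative logarithm of a mean, one of the prior probability of the secret and the other of its posterior probability. By Bayes' rule the two probabilities differ by two factors. One has expectation at most $1$, and H\"older's inequality removes it. The other is the likelihood ratio that RDP bounds.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the theorem of \citet{guo2023} for every order $\alpha\in[1,\infty]$, every prior and every model space by one chain of inequalities (Theorem~\ref{thm:main}; the chain is \eqref{eq:chain1}--\eqref{eq:chain2}).
\item We derive their advantage bound with the same tools (Theorem~\ref{thm:adv}).
\end{enumerate}

\section{Background and Motivation}
\label{sec:background}

\paragraph{Data reconstruction game.} We use the setting of \citet{guo2023}. Fix a public dataset $\calD$ and candidate records $\bz_1,\dots,\bz_M$. A secret index $X$ is drawn from a prior $\bp$, and the learner releases $Y=\calM(\calD\cup\{\bz_X\})$. Write $P_x$ for the law of $Y$ given $X=x$. An adversary sees $Y$ and outputs a guess $\hat X$, which is wrong with some probability $t$. When $p^*=\max_x\bp_x<1$, its advantage is $\mathtt{Adv}=(1-t-p^*)/(1-p^*)$.

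\paragraph{R\'enyi differential privacy.} For $1<\alpha<\infty$, the R\'enyi divergence is
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\bbE_P\Big[\Big(\frac{dP}{dQ}\Big)^{\alpha-1}\Big].
\]
Order $1$ is the KL divergence and order $\infty$ is $\log\operatorname{ess\,sup}dP/dQ$. All of these are infinite unless $P\ll Q$. The learner is $(\alpha,\epsilon)$-RDP if its output laws on any two neighboring datasets have divergence at most $\epsilon<\infty$ \citep{mironov2017}. Replacing one record gives a neighboring dataset, so $D_\alpha(P_x\|P_{x'})\le\epsilon$ for all $x,x'$.

\paragraph{Measures of information.} Arimoto information \citep{arimoto1977} is defined by $I_\alpha(X;Y)=H_\alpha(X)-H_\alpha(X|Y)$, where for $1<\alpha<\infty$
\[
H_\alpha(X)=\frac1{1-\alpha}\log\sum_x\bp_x^\alpha,
\qquad
H_\alpha(X|Y)=\frac\alpha{1-\alpha}\log\bbE\Big[\Big(\sum_x\bbP(X=x|Y)^\alpha\Big)^{1/\alpha}\Big].
\]
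At $\alpha=1$ these are the Shannon entropies. At $\alpha=\infty$ they are $-\log p^*$ and $-\log\bbE\max_x\bbP(X=x|Y)$. We also write $H_\alpha(\bp)$ for $H_\alpha(X)$.

\section{Connecting Privacy Leakage to Power Means}
\label{sec:means}

This section puts the definitions above into a common notation. Fix $\alpha\in[1,\infty]$ and set
\[
r=\alpha-1,\qquad s=1-1/\alpha,\qquad\text{so that}\qquad 1/s=1/r+1.
\]

\paragraph{Power means.} For a positive random variable $Z$, let $\|Z\|_r=(\bbE Z^r)^{1/r}$, with the usual conventions $\|Z\|_0=\exp\bbE\log Z$ and $\|Z\|_\infty=\operatorname{ess\,sup}Z$. Let $\|Z\|_{r|V}$ be the same mean taken conditionally on $V$. A factor that depends only on $V$ can be pulled out of this conditional mean, and the tower rule for expectations reads $\big\|\,\|Z\|_{r|V}\big\|_r=\|Z\|_r$.

\paragraph{H\"older's inequality.} Our only tool is the textbook inequality \citep{hardy1952}
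\begin{equation}
\label{eq:holder}
\|AB\|_s\le\|A\|_r\,\bbE B
\end{equation}
for positive random variables $A$ and $B$, whose logarithms are assumed integrable if $r=0$. Appendix~\ref{sec:details} matches it with the more familiar statement.

\paragraph{The definitions as means.} Let $Q$ be a law on the model space with $P_x\ll Q$ for all $x$. Consider three quantities attached to the true index: its prior probability $\bp_X$, its posterior probability $\Pi$ (the value of $\bbP(X=x|Y)$ at $x=X$), and its likelihood ratio $L=\frac{dP_X}{dQ}(Y)$. Since $\sum_x\bp_x^\alpha=\bbE\,\bp_X^r$, and likewise conditionally on $Y$, the definitions of Section~\ref{sec:background} say that
\begin{equation}
\label{eq:defs}
e^{-H_\alpha(X)}=\|\bp_X\|_r,\qquad
e^{-H_\alpha(X|Y)}=\big\|\,\|\Pi\|_{r|Y}\big\|_s,\qquad
e^{D_\alpha(P_X\|Q)}=\|L\|_{r|X}.
\end{equation}
These formulas hold as written at $\alpha=1$, where $r=s=0$, and at $\alpha=\infty$, where $r=\infty$ and $s=1$.

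\section{Leakage Bounds for RDP Mechanisms}
\label{sec:bounds}

\subsection{Bound on Arimoto Information}

The following is Theorem~1 of \citet{guo2023}, with the order $\infty$ included. The proof appears in Appendix~\ref{sec:proofs}.

\begin{theorem}
\label{thm:main}
Let $\alpha\in[1,\infty]$. Every $(\alpha,\epsilon)$-RDP learner satisfies $I_\alpha(X;Y)\le\epsilon$, whatever the prior $\bp$.
\end{theorem}

Privacy is used only to supply one law $Q$ with $D_\alpha(P_x\|Q)\le\epsilon$ for all $x$, and we take $Q=P_1$. If neighboring datasets are instead defined by adding or removing a record, the law of $\calM(\calD)$ serves as $Q$ and gives the same bound.

\paragraph{Relation to prior work.} We know of three earlier routes to Theorem~\ref{thm:main}.

1. \emph{Convexity of divergences.} For $\alpha>1$, \citet{guo2023} express $I_\alpha$ through the rescaled prior $\tilde\bp_x\propto\bp_x^\alpha$ and use Jensen's inequality to bound it by $\max_xD_\alpha(P_x\|P_Y)$, where $P_Y$ is the law of $Y$. They then invoke quasi-convexity of R\'enyi divergence. For $\alpha=1$ they give a second argument, based on convexity of KL divergence.

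2. \emph{Information radius.} Arimoto information equals Sibson information at the prior $\tilde\bp$. The latter is the minimum over $Q$ of the divergence from the joint law $\tilde\bp_xP_x(dy)$ to $\tilde\bp\times Q$ \citep{sibson1969,verdu2015}, and choosing $Q=P_1$ gives the theorem. Here the work lies in the formula for the minimum. Its usual proof constructs the minimizer, verifies a decomposition identity and applies nonnegativity of the divergence. \citet{hayashi2012} obtains the corresponding formula for conditional entropy from the reverse H\"older inequality.

3. \emph{Jensen's inequality with a fixed reference.} On the way to their reconstruction bounds, \citet{balle2022} and \citet{margaryan2026} fix one candidate's law $Q$ and bound $\bbE_Q[(\sum_x\bp_x(dP_x/dQ)^\alpha)^{1/\alpha}]$ for $\alpha>1$. Applied to $\tilde\bp$, this step bounds the closed form of $I_\alpha$. It says nothing at $\alpha=1$, where one adds the identity $I(X;Y)=\sum_x\bp_xD_1(P_x\|Q)-D_1(P_Y\|Q)$ and nonnegativity of KL divergence.

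The third route is the shortest and the closest to ours, and the fixed reference law comes from the last two. Nested means with the exponents $r$ and $s$ are also known: \citet{esposito2024} use them to express Sibson information, and \citet{ding2024} treat $H_\alpha(X|Y)$ as a generalized mean. Our contribution is to apply Bayes' rule inside these means. This removes both the passage to the rescaled closed form and the separate information identity at $\alpha=1$. The saving is in the structure of the proof and involves no new inequality. For $1<\alpha<\infty$ our H\"older step is equivalent, by a change of measure, to the Jensen step of the third route, and at $\alpha=1$ it is the inequality of arithmetic and geometric means.

\paragraph{Example.} Comparing every candidate with a single reference loses nothing in the worst case. Take a uniform prior and randomized response, which replaces $X$ by a draw from the uniform law $U$ with probability $q$. Every posterior is a permutation of $P_1$, so $I_\alpha(X;Y)=\log M-H_\alpha(P_1)=D_\alpha(P_x\|U)$ for each $x$. Since $P_{x'}\ge qU$,
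\[
D_\alpha(P_x\|P_{x'})\le I_\alpha(X;Y)+\log(1/q).
\]
Fix $0<\eta<\epsilon$. We have $H_\alpha(P_1)\le H_1(P_1)\le\log2+q\log M$, so for large $M$ the information exceeds $\epsilon$ at $q=e^{-\eta}$. It vanishes at $q=1$, and by continuity it equals $\epsilon-\eta$ at some $q\in[e^{-\eta},1]$. The display shows that this mechanism is $(\alpha,\epsilon)$-RDP. Hence, at every order, no bound smaller than $\epsilon$ holds for all $M$.

\subsection{Bound on Advantage}

To pass from information to advantage, \citet{guo2023} quote Fano's inequality and its order-$\alpha$ generalization, for which see \citet{sason2018}. Inequality~\eqref{eq:holder} can take the place of both. For $M\ge2$, consider the probability vector
\[
\bv_t=\Big(1-t,\frac t{M-1},\dots,\frac t{M-1}\Big).
\]

\begin{theorem}
\label{thm:adv}
Let $\alpha\in[1,\infty]$ and $M\ge2$. Against an $(\alpha,\epsilon)$-RDP learner, the error probability $t$ of any adversary satisfies $H_\alpha(\bv_t)\ge H_\alpha(\bp)-\epsilon$.
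\end{theorem}

Thus $\mathtt{Adv}\le(1-t^*-p^*)/(1-p^*)$, where $t^*$ is the least $t\in[0,1]$ that satisfies this inequality. Expanding the definitions gives
\[
H_\alpha(\bv_t)=\log M-D_\alpha\big(\mathrm{Bernoulli}(t)\,\|\,\mathrm{Bernoulli}(1-1/M)\big),
\]
so this is exactly the bound computed by Algorithms~1 and~2 of \citet{guo2023} with $\mu=\epsilon$. The proof, in Appendix~\ref{sec:proofs}, conditions on whether the guess is correct. That idea comes from the data-processing proofs of Fano-type inequalities \citep{han1994,polyanskiy2010}.

\section{Conclusion}

We showed that the RDP bound on Arimoto information follows from Bayes' rule and one use of H\"older's inequality, by an argument that is the same at every order. The resulting guarantee against reconstruction can therefore be checked from the definitions, with no theorem of information theory as a prerequisite.

\appendix
\setcounter{theorem}{0}

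\section{Method Details}
\label{sec:details}

\paragraph{The form of H\"older's inequality.} For $1<\alpha<\infty$, the exponents $\alpha$ and $1/s$ are conjugate and $s\alpha=r$. The familiar inequality therefore gives $\bbE[A^sB^s]\le(\bbE A^r)^{1/\alpha}(\bbE B)^s$, which is the $s$-th power of \eqref{eq:holder}. At $\alpha=1$, \eqref{eq:holder} reduces to $\bbE\log B\le\log\bbE B$. At $\alpha=\infty$ it says $\bbE[AB]\le(\operatorname{ess\,sup}A)\,\bbE B$.

\paragraph{The means are well defined.} Suppose $D_\alpha(P_x\|Q)\le\epsilon$ for all $x$. Then $P_x\ll Q$, so $\bp_X$, $\Pi$ and $L$ are almost surely positive and finite. When $\alpha=1$ their logarithms are integrable. Indeed, $\bp_X$ takes finitely many values; $\Pi\le1$ and $\bbE[1/\Pi]\le M$; and $\bbE[1/L]\le1$ while $\bbE\log L\le\epsilon$. The variables used below are products, quotients and conditional means of these three, so they inherit this integrability.

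\section{Proofs}
\label{sec:proofs}

Let $Q=P_1$, let $f_x=dP_x/dQ$, and let $f=\sum_x\bp_xf_x$ be the density of $Y$ with respect to $Q$. In this notation $L=f_X(Y)$.

\begin{theorem}
Let $\alpha\in[1,\infty]$. Every $(\alpha,\epsilon)$-RDP learner satisfies $I_\alpha(X;Y)\le\epsilon$, whatever the prior $\bp$.
\end{theorem}

\begin{proof}
Bayes' rule gives $\Pi=\bp_XL/f(Y)$, and $\bbE[1/f(Y)]=Q(f>0)\le1$. RDP gives $\|L\|_{r|X}\le e^\epsilon$. Hence, by \eqref{eq:defs} and the tower rule,
\begin{align}
e^{-H_\alpha(X|Y)}=\Big\|\,\|\bp_XL\|_{r|Y}\cdot\frac1{f(Y)}\Big\|_s
&\le\|\bp_XL\|_r &&\text{by H\"older's inequality \eqref{eq:holder}}\label{eq:chain1}\\
&=\big\|\,\bp_X\|L\|_{r|X}\big\|_r\le e^{\epsilon}\,e^{-H_\alpha(X)} &&\text{by RDP.}\label{eq:chain2}
\end{align}
Taking logarithms gives $H_\alpha(X)-H_\alpha(X|Y)\le\epsilon$.
\end{proof}

\begin{theorem}
Let $\alpha\in[1,\infty]$ and $M\ge2$. Against an $(\alpha,\epsilon)$-RDP learner, the error probability $t$ of any adversary satisfies $H_\alpha(\bv_t)\ge H_\alpha(\bp)-\epsilon$.
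\end{theorem}

\begin{proof}
Appending the adversary's independent coins to $Y$ changes no likelihood ratio, so we may assume that $\hat X$ is a function of $Y$. Let $E=\mathbf 1\{\hat X\ne X\}$ and $W=\bp_XL$. The pair $(X,Y)$ has law $\bp_xf_x(y)\,Q(dy)$, and dividing by $W$ cancels this density wherever it is positive. Therefore
\[
\bbE\Big[\frac{1-E}W\Big]\le\sum_xQ(\hat X=x)=1,
\qquad
\bbE\Big[\frac EW\Big]\le\sum_xQ(\hat X\ne x)=M-1.
\]
Applying \eqref{eq:holder} conditionally on $E$, with $A=W$ and $B=1/W$, we get almost surely
\[
\|W\|_{r|E}\ge\frac1{\bbE[1/W\mid E]}\ge
\begin{cases}
1-t&\text{if }E=0,\\
t/(M-1)&\text{if }E=1.
\end{cases}
\]
The two cases have probabilities $1-t$ and $t$. By the first formula of \eqref{eq:defs}, applied to $\bv_t$, the order-$r$ mean of the right-hand side is $e^{-H_\alpha(\bv_t)}$. The tower rule and \eqref{eq:chain2} now give $e^{-H_\alpha(\bv_t)}\le\|W\|_r\le e^{\epsilon-H_\alpha(\bp)}$.
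\end{proof}

\end{document}
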